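# Discrepancy and the Minimax Rate of Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apprenticeship learning uses recorded decisions to construct a policy that performs as well as the demonstrator under an unknown utility from a known class. For an arbitrary demonstrator and a general class, existing guarantees decay no faster than $N^{-1/2}$ in the number $N$ of demonstrations. Faster rates have required a nearly optimal demonstrator or a model for the demonstrator's policy. We determine the minimax expected shortfall for every utility class, up to logarithmic factors, with no assumption on the quality of the demonstrator. The rate is $D_N/N$, where $D_N$ is the combinatorial discrepancy of the class on $N$ outcomes. Each demonstration may come from a different sequential decision problem. We also characterize the rate for an optimal demonstrator and show that dropping optimality has the same effect as replacing the class by its convex hull. As examples, the rate is $\sqrt{\min(k,N)}/N$ for mixtures of $k$ known utilities and $N^{-(d+1)/(2d)}$ for monotone functions of a weighted average of $d\ge2$ outcomes.

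## 1 Introduction

Apprenticeship learning is an approach to sequential decision making in which examples of behavior take the place of a stated objective (Abbeel and Ng, 2004; Syed and Schapire, 2007). The learner knows how actions lead to outcomes, and it knows a class containing the utility by which outcomes are judged. Its goal is to do as well as the demonstrator, whichever utility is the true one. In many applications each demonstration concerns a different problem, such as a new route or a new patient (Ratliff et al., 2006; Amin et al., 2017), and the demonstrator may be far from optimal. We ask which property of the utility class determines the number of demonstrations required.

Existing guarantees are of three kinds. Moment-matching and game-theoretic methods allow an arbitrary demonstrator and give rates of $N^{-1/2}$ or slower (Abbeel and Ng, 2004; Syed and Schapire, 2007; Xu et al., 2020). Methods that estimate the policy can attain the rate $1/N$, but they pay for the number of states or the size of a policy class (Rajaraman et al., 2020; Foster et al., 2024). Methods that exploit optimality, or near-optimality, of the demonstrator attain fast rates for finite classes (Joshi et al., 2025) and linear classes (Gollapudi et al., 2021; Fatemi et al., 2026; Gupta et al., 2026; Sakaue, 2026). To our knowledge, the minimax expected shortfall against an arbitrary demonstrator was not known even for the class of Syed and Schapire (2007), which consists of mixtures of finitely many known utilities.

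We show that the answer is given by discrepancy. Uniform convergence is governed by the size of $\sup_u|\sum_i\sigma_iu(o_i)|$ for outcomes $o_i$ and random signs $\sigma_i$. Apprenticeship learning is governed by its size for the best signs. The reason is that the learner does not need an accurate estimate of the demonstrator's outcome distribution. It needs an unbiased estimate that some policy can nearly realize. We construct an estimator whose variability in the direction of each utility is controlled by the regret under that utility, and this regret is also the room available before the estimate ceases to be realizable. Conversely, the errors of any nearly unbiased learner can be assembled into signs of small discrepancy.

The closest earlier work is that of Rajaraman et al. (2021). They proposed nearly unbiased realization of the demonstrator's state probabilities and achieved it for a deterministic demonstrator and one target state of a known tabular process. Discrepancy is known to govern the size of coresets (Matoušek, 1999; Karnin and Liberty, 2019) and to limit the accuracy of private queries (Muthukrishnan and Nikolov, 2012). Its relations to shattering and to volume were studied by Mendelson (2011) and Dadush et al. (2018), and our volume argument follows the approach of the latter. Our upper bound combines transductive prediction (Haussler et al., 1994), minimax duality (Abernethy et al., 2009), doubly robust estimation (Robins et al., 1994; Jiang and Li, 2016), and chaining with an offset (Rakhlin and Sridharan, 2014; Liang et al., 2015).

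Section 2 defines the problem and the learner. Section 3 states the main results. Section 4 gives the rates for several classes, and Section 5 treats a composite outcome with unknown weights. Open questions are collected in Section 6, and the appendix contains the proofs.

## 2 Imitation with an Unknown Utility

Let $\mathcal O$ be a set of outcomes and let $\mathcal U$ be a known, nonempty class of functions $u:\mathcal O\to[0,1]$. A *lottery* $p$ is a finitely supported distribution on $\mathcal O$, and $u(p)$ is its expected utility.

A *task* is a finite rooted tree with a lottery at each leaf. Each internal node is either a decision node or a chance node with a specified distribution on its children. A finite menu of actions is a task, as is a finite-horizon Markov decision process with known transitions once it is unrolled. A *policy* $\pi$ specifies a distribution on the children of each decision node, and $u(\pi)$ is the expected utility of the leaf reached. A mixture of policies generates the same law on paths as a single policy, which uses the conditional law of the mixture at each decision node.

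Throughout, $N,K\ge2$, and we make the following assumptions.

**Assumption 1** *Sampling. The task–policy pairs $(E_i,\pi_i)$, $i=0,\ldots,N$, are independent with a common unknown law $Q$ of countable support. Given these pairs, the paths $\tau_1,\ldots,\tau_N$ are generated independently by running $\pi_i$ in $E_i$.*

**Assumption 2** *Size. Each task has at most $K$ distinct lotteries at its leaves.*

**Assumption 3** *Reference outcomes. There are outcomes $\top$ and $\bot$ with $u(\top)=1$ and $u(\bot)=0$ for all $u\in\mathcal U$.*

Countable support serves only to avoid questions of measurability. Assumption 2 does not restrict the depth of a task. Assumption 3 is the usual normalization of utilities, and two such outcomes can be adjoined to any class.

A learner, possibly randomized, observes $(E_i,\tau_i)$, $i=1,\ldots,N$, and the new task $E_0$. It returns a policy $\widehat\pi$ for $E_0$. Define the minimax shortfall and the minimax bias by

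$$
R_N(\mathcal U)=\inf_{\text{learners}}\ \sup_{Q,\ u\in\mathcal U}\mathbb E\{u(\pi_0)-u(\widehat\pi)\},\qquad
B_N(\mathcal U)=\inf_{\text{learners}}\ \sup_{Q,\ u\in\mathcal U}\big|\mathbb E\{u(\pi_0)-u(\widehat\pi)\}\big|.
$$

Thus $B_N(\mathcal U)=R_N\{\mathcal U\cup(1-\mathcal U)\}$. Define $R_N^{\rm opt}(\mathcal U)$ in the same way as $R_N(\mathcal U)$, with the supremum restricted to pairs $(Q,u)$ for which $\pi_0$ is almost surely optimal for $u$ in $E_0$. Dependence on $K$ is suppressed.

### 2.1 Measures of Complexity

The *discrepancy* of $\mathcal U$ is

$$
D_N(\mathcal U)=\max_{k\le N}\ \sup_{o_1,\ldots,o_k\in\mathcal O}\ \min_{\sigma\in\{-1,1\}^k}\ \sup_{u\in\mathcal U}\Big|\sum_{i=1}^k\sigma_iu(o_i)\Big|.
$$

Assumption 3 gives $D_N(\mathcal U)\ge1$.

A class $\mathcal V$ *$\gamma$-shatters* lotteries $p_1,\ldots,p_k$ if there are levels $s_1,\ldots,s_k$ such that, for every $\sigma\in\{-1,1\}^k$, some $u_\sigma\in\mathcal V$ satisfies $\sigma_i\{u_\sigma(p_i)-s_i\}\ge\gamma$ for all $i$. Let

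$$
\Phi_N(\mathcal V)=\sup\{k\gamma:\ k\le N,\ \gamma\ge0,\ \mathcal V\text{ $\gamma$-shatters some $k$ lotteries}\}.
$$

For a finite set $\mathcal P$ of lotteries, view $\mathcal V$ as a subset of $[0,1]^{\mathcal P}$ and count the closed sets of sup-norm diameter at most $\gamma$ needed to cover it. Let $H(\mathcal V,\gamma)$ be the logarithm of the largest such count over $|\mathcal P|\le(N+1)K$.

### 2.2 A Paired Learner

Let $n=\lfloor(N+1)/2\rfloor$ and fix an array of tasks $E_{i,b}$, where $i=1,\ldots,n$ and $b\in\{0,1\}$. Consider the following *paired game*. An adversary selects $\theta=(u,(\pi_{i,b}))$, consisting of a utility from the class and a policy for each task. Independent fair bits $\xi_1,\ldots,\xi_n$ are drawn. A strategy $\psi$ observes the bits and one path from $\pi_{i,\xi_i}$ for each $i$. It returns a policy $\widehat\pi_i$ for each hidden task $E_{i,1-\xi_i}$, and its loss is

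$$
\ell(\psi,\theta)=\mathbb E\sum_{i=1}^n\{u(\pi_{i,1-\xi_i})-u(\widehat\pi_i)\}.
$$

When the demonstrator is assumed optimal, we require each $\pi_{i,b}$ to be optimal for $u$.

Identify a policy with the law of its leaf. There are finitely many possible observations, so the strategies form a compact convex subset of a Euclidean space, on which $\ell(\cdot,\theta)$ is affine. A minimax strategy therefore exists. Algorithm 1 uses it to construct a learner.

> **Algorithm 1:** Imitation by random pairing.
> 1. Draw fair bits $\xi_1,\ldots,\xi_n$ and a uniform index $I\in\{1,\ldots,n\}$.
> 2. Put $E_0$ in slot $(I,1-\xi_I)$ and put $E_1,\ldots,E_{2n-1}$, in order, in the other slots.
> 3. Using only the array of tasks, select $\psi$ to minimize $\sup_\theta\ell(\psi,\theta)$.
> 4. Apply $\psi$ to the bits and the paths in slots $(i,\xi_i)$, and return $\widehat\pi_I$.

## 3 Theoretical Results

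We begin with an upper bound in terms of entropy and then give two characterizations. The letters $c$ and $C$ denote positive universal constants, and $L=(\log N)^2\{\log(NK)\}^2$. Proofs appear in the appendix.

**Theorem 4 (Entropy bound)** *Let $\mathcal V$ be any nonempty class of $[0,1]$-valued utilities, which need not satisfy Assumption 3. For an integer $J\ge1$, define*

$$
\Gamma_J(\mathcal V)=5n2^{-J}\log(2K)+576\,J\sum_{j=1}^J2^{-j}H(\mathcal V,2^{-j}).
$$

*Then $R_N(\mathcal V)\le\Gamma_J(\operatorname{conv}\mathcal V)/n$ and $R_N^{\rm opt}(\mathcal V)\le2\Gamma_J(\mathcal V)/n$. Algorithm 1 attains these bounds.*

The classical entropy integral has integrand $\sqrt{H/N}$, whereas this one has integrand $H/N$. The next result shows that the bound is sharp, up to logarithmic factors, for every class.

**Theorem 5 (Characterization by shattering)** *For every class $\mathcal U$,*

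$$
\frac{\Phi_N(\mathcal U)}{2e(N+1)}\le R_N^{\rm opt}(\mathcal U)\le CL\,\frac{\Phi_N(\mathcal U)+1}{N}
$$

*and*

$$
\frac{\Phi_N(\operatorname{conv}\mathcal U)}{2e(N+1)}\le R_N(\mathcal U)\le B_N(\mathcal U)\le CL\,\frac{\Phi_N(\operatorname{conv}\mathcal U)+1}{N}.
$$

Thus the price of an imperfect demonstrator is the passage to the convex hull. For a convex class, optimality of the demonstrator improves the rate by at most logarithmic factors, apart from the additive term $1/N$.

The quantity $\Phi_N(\operatorname{conv}\mathcal U)$ involves mixtures of both utilities and outcomes, so it can be difficult to evaluate. Our main result replaces it by a quantity that involves neither.

**Theorem 6 (Characterization by discrepancy)** *For every class $\mathcal U$,*

$$
\frac{c}{\log N}\cdot\frac{D_N(\mathcal U)}{N}\le B_N(\mathcal U)\le CL\cdot\frac{D_N(\mathcal U)}{N},
$$

*and $R_N(\mathcal U)\le B_N(\mathcal U)\le CL\{R_N(\mathcal U)+1/N\}$.*

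**Remark 7** The lower bounds use only tasks with at most one binary decision. The term $1/N$ in the last inequality is needed because $R_N=0$ for a class with one member. If two members differ by $2\gamma>0$ at some outcome, Theorem 5 gives $R_N\ge\gamma/\{2e(N+1)\}$, and that term can be absorbed.

The expectation over the training sample is essential. For such a class, offer a single choice between that outcome and a lottery on $\{\top,\bot\}$ whose value is midway between the two utilities. A shortfall of at most $\epsilon$ with high probability under both utilities requires estimating the demonstrator's choice probability to within $\epsilon/\gamma$. This takes order $\gamma^2/\epsilon^2$ demonstrations.

## 4 Examples

We now evaluate the rate for several classes, each with the reference outcomes adjoined. The notation $\widetilde\Theta$ omits powers of $\log(NK)$ and $\log k$, along with constants depending on the dimension $d$ and the smoothness $\alpha$. The powers may depend on $d$.

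**Corollary 8** *For each class in Table 1, $R_N$ and $B_N$ are $\widetilde\Theta$ of the rate in the last column.*

| Utility class | Uniform convergence rate | Minimax rate |
|---|---|---|
| Mixtures of $k\ge2$ known utilities (worst case) | $N^{-1/2}$ | $\sqrt{\min(k,N)}/N$ |
| Joint distribution functions on $\mathbb R^d$ | $N^{-1/2}$ | $N^{-1}$ |
| Functions in the unit $\alpha$-Hölder ball on $[0,1]^d$ | $N^{-\min(1/2,\,\alpha/d)}$ | $N^{-\min(1,\,\alpha/d)}$ |
| Concave 1-Lipschitz functions on $[0,1]^d$ | $N^{-\min(1/2,\,2/d)}$ | $N^{-\min(1,\,2/d)}$ |

Table 1: Rates for classes of $[0,1]$-valued utilities, up to logarithmic factors. The middle column gives the classical rates for comparison.

By the first row, $\min(\sqrt k/\epsilon,\,1/\epsilon^2)$ demonstrations are necessary and sufficient, up to logarithmic factors, for expected shortfall $\epsilon$ in the setting of Syed and Schapire (2007). The same rate holds for the finite class itself, because the shortfall is linear in $u$. A class of size $k$ has $\Phi_N\le\log_2k$, so an optimal demonstrator permits the rate $1/N$. The gap between optimal and arbitrary demonstrators in the bounds of Joshi et al. (2025) is therefore unavoidable when $k\ge N$, even in expectation. In the second row, utility is the probability of meeting a random vector of targets.

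## 5 Case Study: A Composite Outcome with Unknown Weights

Suppose that an outcome $o\in\mathbb R^d$ records $d$ criteria. The decision maker combines them using unknown weights and evaluates the resulting score with an unknown attitude toward risk. This gives the class

$$
\mathcal U_d=\Big\{o\mapsto g(w^\top o):\ w\ge0,\ \textstyle\sum_jw_j=1,\ g:\mathbb R\to[0,1]\text{ nondecreasing}\Big\}.
$$

No smoothness is required of $g$.

**Corollary 9** *For every fixed $d\ge2$, both $R_N(\mathcal U_d)$ and $B_N(\mathcal U_d)$ are $\widetilde\Theta\big(N^{-(d+1)/(2d)}\big)$.*

With two criteria, about $\epsilon^{-4/3}$ demonstrations are necessary and sufficient to match an arbitrary demonstrator in expectation, for all weights and all attitudes toward risk at once. An analysis by uniform convergence requires $\epsilon^{-2}$. The exponent comes from the discrepancy of halfspaces.

## 6 Discussion

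Analyses of apprenticeship learning with an arbitrary demonstrator have usually estimated the demonstrator's value under every utility and then matched the estimates. Our results show that this can use polynomially more data than is needed to control the expected shortfall. The correct measure of complexity is discrepancy, which also governs the error of a carefully selected coreset.

Several questions remain. The results are statistical: Algorithm 1 solves a convex program of exponential size, and we give no efficient implementation. We have not determined the logarithmic factors, nor whether dependence on $K$ is needed. The latter matters when utility depends on a whole trajectory, since $\log K$ can then be proportional to the horizon. Finally, the learner is assumed to know the chance probabilities in each task. It would be useful to know how the rate changes when these must be estimated.

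## Appendix A: Proofs

The proof of Theorem 4 uses a martingale inequality, Lemma 10, which is stated and proved at the end of this appendix.

**Proof of Theorem 4.** In Algorithm 1, the task–policy pairs in the slots are independent draws from $Q$ and are independent of $(\xi,I)$. Conditionally on these pairs, the expected shortfall is $\ell(\psi,\theta)/n$. It is therefore enough to bound the value of the paired game for a fixed array.

Suppose that every finitely supported prior on $\theta$ admits a strategy with average loss at most $\Gamma$. By the minimax theorem, any finitely many of the closed sets $\{\psi:\ell(\psi,\theta)\le\Gamma\}$ intersect. By compactness, all of them intersect. Thus we may fix a finitely supported prior and let the strategy depend on it. Let $\mathcal P$ be the set of lotteries in the array, so that $|\mathcal P|\le(N+1)K$, and identify utilities with vectors in $[0,1]^{\mathcal P}$.

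*An unbiased estimator.* Reveal the pairs in order, and let $\mathcal H_i$ be generated by the first $i$ bits and paths. Given $\mathcal H_{i-1}$, the posterior mixture of $\pi_{i,b}$ is equivalent to a policy $f_{i,b}$. Join $E_{i,0}$ and $E_{i,1}$ below a fair chance node, and let $f_i=(f_{i,0},f_{i,1})$. Given $\mathcal H_{i-1}$, the $i$th observation is a path $x_0,\ldots,x_T$ generated by $f_i$ in the joined tree. We repeat the leaf if necessary so that $T$ is fixed.

For a function $g$ of this path, let $g_t$ be its expectation when the path is continued from $x_t$ by $f_i$. Define

$$
Z_i(g)=g_0+\sum_{t=1}^Te_t(g_t-g_{t-1}),
$$

where $e_1=-1$ and, for $t\ge2$, $e_t$ is the indicator that $x_{t-1}$ is a decision node. The first two terms sum to $2g_0-g_1$, which is the mean of $g$ under $f_{i,1-\xi_i}$ in the hidden task.

Let $z_i(p)$ be $Z_i$ applied to the indicator that the leaf carries $p$. If $g$ is the utility of the leaf under $v\in[0,1]^{\mathcal P}$, then $Z_i(g)=\langle z_i,v\rangle$. Moreover, $Z_i(g)-g$ is a predictable combination of increments $g_t-g_{t-1}$ at chance nodes. These increments have mean zero even when we also condition on $\theta$. Hence, for the utility $u$ in $\theta$,

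$$
\mathbb E\langle z_i,u\rangle=\mathbb E\,u(\pi_{i,\xi_i})=\mathbb E\,u(\pi_{i,1-\xi_i}). \tag{1}
$$

Burkholder (1984) showed that, for a real martingale $(g_t)$, predictable $e_t\in[-1,1]$, and $1<q\le2$,

$$
\Big\|g_0+\sum_te_t(g_t-g_{t-1})\Big\|_q\le(q-1)^{-1}\|g_T\|_q.
$$

Apply this given $\mathcal H_{i-1}$, with $q=1+1/\log(2K)$, to each of the at most $2K$ indicators. Their means sum to one, so

$$
\mathbb E\|z_i\|_1\le\log(2K)\,(2K)^{1-1/q}\le e\log(2K). \tag{2}
$$

*Regret.* For $v\in[0,1]^{\mathcal P}$, let $V_v(x)$ be the optimal value from node $x$, and let $V_i^*(v)$ be the optimal value of the hidden task. Define

$$
G_v=\sum_{t:\ x_{t-1}\text{ is a decision node}}\{V_v(x_{t-1})-V_v(x_t)\},\qquad r_i(v)=\mathbb E(G_v\mid\mathcal H_{i-1}).
$$

Each term of $G_v$ is nonnegative. The utility of the leaf plus $G_v$ equals $V_v(x_1)$ plus the increments of $V_v$ at later chance nodes, and those increments are martingale differences. The conditional mean of this sum therefore does not change at decision nodes, which gives

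$$
\langle z_i,v\rangle+Z_i(G_v)=V_i^*(v). \tag{3}
$$

By the same telescoping, the conditional mean of the terms of $G_v$ after time $t$ is $V_v(x_t)$ minus the value of $f_i$ from $x_t$. Both values are 1-Lipschitz in $v$ for the sup norm. Consequently, if $\|v-v'\|_\infty\le\delta$, the terms of $G_v-G_{v'}$ satisfy the conditions of Lemma 10 with $\gamma=2\delta$. Their absolute values sum to at most $G_v+G_{v'}$.

*Chaining.* We claim that, for any nonempty class $\mathcal W$ of $[0,1]$-valued utilities,

$$
\mathbb E\sup_{u\in\mathcal W}\sum_{i=1}^n\Big\{\tfrac12r_i(u)-Z_i(G_u)\Big\}\le\Gamma_J(\mathcal W). \tag{4}
$$

For $j=1,\ldots,J$, take a minimal cover of $\mathcal W$ by closed subsets of $[0,1]^{\mathcal P}$ of diameter at most $2^{-j}$. Assign to each $u$ a set $C_j(u)$ of the cover that contains it. In each set select a minimizer of the continuous function $r_i$. This selection is $\mathcal H_{i-1}$-measurable. Let $v_{ij}$ be the point selected in $C_j(u)$, and let $v_{i0}=0$. Then

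$$
r_i(v_{ij})\le r_i(u),\qquad \|v_{ij}-v_{i,j-1}\|_\infty\le3\cdot2^{-j}.
$$

With each $G_{v_{ij}}$ evaluated on the $i$th path, write

$$
T_j=\sum_iG_{v_{ij}},\quad \Lambda_j=\sum_ir_i(v_{ij}),\quad M_j=T_j-\Lambda_j,\quad M_j'=\sum_iZ_i(G_{v_{ij}})-\Lambda_j.
$$

All four vanish at $j=0$. Put $\kappa=1/(4J)$ and $c_j=2\kappa(J+1-j)\in(0,1/2]$, and define

$$
A_j=c_j(M_j-M_{j-1})-(M_j'-M_{j-1}')-\kappa(T_j+T_{j-1}).
$$

This depends on $u$ only through $C_j(u)$ and, if $j\ge2$, $C_{j-1}(u)$. Fix these sets. Apply Lemma 10 to each observation in turn, with $a_t=c_j-e_t$ and $\gamma=6\cdot2^{-j}$, to obtain

$$
\mathbb E\exp\{2^jA_j/(288J)\}\le1.
$$

There are at most $\exp\{2H(\mathcal W,2^{-j})\}$ choices of the sets. By Jensen's inequality,

$$
\mathbb E\max_uA_j\le576\,J\,2^{-j}H(\mathcal W,2^{-j}). \tag{5}
$$

Let $\Lambda=\sum_ir_i(u)$. Summation by parts, together with $T_j\ge0$ and $\Lambda_j\le\Lambda$, gives

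$$
\sum_{j=1}^JA_j\ge2\kappa\sum_{j=1}^J(M_j-T_j)-M_J'\ge-\Lambda/2-M_J'.
$$

By (3), $|Z_i(G_u)-Z_i(G_{v_{iJ}})|\le2^{-J}(1+\|z_i\|_1)$. Also, $|r_i(u)-r_i(v_{iJ})|\le2\cdot2^{-J}$. Therefore

$$
\frac\Lambda2-\sum_iZ_i(G_u)\le-\frac\Lambda2-M_J'+2^{-J}\sum_i(3+\|z_i\|_1)\le\sum_jA_j+2^{-J}\sum_i(3+\|z_i\|_1).
$$

Since $3+e\log(2K)\le5\log(2K)$, claim (4) follows from (2) and (5).

*An arbitrary demonstrator.* Let $z=\sum_iz_i$. Given the bits, let $\mathcal D\subset\mathbb R^{\mathcal P}$ be the set of sums, over the hidden tasks, of laws of the terminal lottery that policies can produce. This set is compact and convex. By the minimax theorem and (3),

$$
\min_{y\in\mathcal D}\ \sup_{v\in\operatorname{conv}\mathcal V}\langle z-y,v\rangle
=\sup_{v\in\operatorname{conv}\mathcal V}\Big\{\langle z,v\rangle-\sum_iV_i^*(v)\Big\}
=\sup_{v\in\operatorname{conv}\mathcal V}\Big\{-\sum_iZ_i(G_v)\Big\}.
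$$

Return policies that produce a minimizer $y$. By (1), the average loss is $\mathbb E\langle z-y,u\rangle$. Since $r_i\ge0$, (4) bounds this by $\Gamma_J(\operatorname{conv}\mathcal V)$.

*An optimal demonstrator.* Return $\widehat\pi_i=f_{i,1-\xi_i}$. Because $\xi_i$ is independent of $(\theta,\mathcal H_{i-1})$, the average loss is $\mathbb E\sum_ir_i(u)$. By optimality, (1), and (3), $\mathbb EZ_i(G_u)=0$. Hence (4), with $\mathcal W=\mathcal V$, bounds the average loss by $2\Gamma_J(\mathcal V)$. ∎

**Proof of Theorem 5.** Let $\mathcal V$ be either $\mathcal U$ or $\operatorname{conv}\mathcal U$.

*Lower bounds.* Suppose that $\mathcal V$ $\gamma$-shatters $p_1,\ldots,p_k$, with $k\le N$. The levels $s_i$ lie in $[0,1]$. Let task $i$ offer a choice between $p_i$ and $s_i\delta_\top+(1-s_i)\delta_\bot$. Give each task probability $1/(N+1)$, and put the remaining probability on a task with one leaf. Under $Q_\sigma$, the demonstrator selects $p_i$ exactly when $\sigma_i=1$. This behavior is optimal for $u_\sigma$, and the other choice loses at least $\gamma$.

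Draw $\sigma$ uniformly. Task $i$ is absent from the training sample with probability $\{1-1/(N+1)\}^N\ge1/e$. On that event the data are independent of $\sigma_i$, so the learner errs on task $i$ with probability $1/2$. The average shortfall is thus at least $k\gamma/\{2e(N+1)\}$.

Taking $\mathcal V=\mathcal U$ gives the first lower bound. Taking $\mathcal V=\operatorname{conv}\mathcal U$ gives the second, because the shortfall is linear in $u$ for fixed $Q$.

*Upper bounds.* We use the following result of Alon et al. (1997); see also Theorem 12.8 of Anthony and Bartlett (1999). Let $0<\gamma\le1$, and suppose that a class of $[0,1]$-valued functions on $m$ points $(\gamma/8)$-shatters no set of more than $h$ points. Then the class is covered by $\exp\{C(h+1)\log^2(2m/\gamma)\}$ sets of sup-norm diameter at most $\gamma$.

Put $\phi=\Phi_N(\mathcal V)+1$. If $N<32\phi$, the upper bounds hold because the risks are at most one. Otherwise, let $J=\lfloor\log_2\{N/(16\phi)\}\rfloor\ge1$. For $j\le J+1$ we have $N2^{-j}/8\ge\phi>\Phi_N(\mathcal V)$. A set of lotteries that is $(2^{-j}/8)$-shattered therefore has fewer than $N$ elements, and hence at most $8\phi2^j$ elements. It follows that

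$$
H(\mathcal V,2^{-j})\le C\phi2^j\log^2(NK),\qquad j\le J+1. \tag{6}
$$

As $2^{-J}\le32\phi/N$, we obtain $\Gamma_J(\mathcal V)\le CL\phi$. Theorem 4 with $\mathcal V=\mathcal U$ now gives the bound on $R_N^{\rm opt}$.

For $B_N$, take $\mathcal V=\operatorname{conv}\mathcal U$ and $\mathcal W=\operatorname{conv}\{\mathcal U\cup(1-\mathcal U)\}$. Each member of $\mathcal W$ has the form $\lambda v+(1-\lambda)(1-v')$, with $v,v'\in\mathcal V$ and $\lambda\in[0,1]$. Hence

$$
H(\mathcal W,\gamma)\le2H(\mathcal V,\gamma/2)+\log\lceil2/\gamma\rceil.
$$

By (6), $\Gamma_J(\mathcal W)\le CL\phi$, and Theorem 4 completes the proof. ∎

**Proof of Theorem 6.** The comparison of $R_N$ with $B_N$ follows from the second display of Theorem 5. Write $D=D_N(\mathcal U)$.

*Upper bound.* By Theorem 5 and $D\ge1$, it suffices to show that

$$
\Phi_N(\operatorname{conv}\mathcal U)\le\pi eD. \tag{7}
$$

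Suppose that $\operatorname{conv}\mathcal U$ $\gamma$-shatters $p_1,\ldots,p_k$, where $k\le N$ and $\gamma>0$. Restrict the utilities to the finite union of the supports of these lotteries, and let $\mathcal W$ be the closed convex hull of $\mathcal U\cup(-\mathcal U)$. Define

$$
A(p_1,\ldots,p_k)=\{(w(p_1),\ldots,w(p_k)):w\in\mathcal W\}.
$$

For $a\in\mathbb R^k$, taking $\sigma=\operatorname{sign}(a)$ gives $\sum_ia_i\{u_\sigma(p_i)-s_i\}\ge\gamma\|a\|_1$. Thus $A$ contains $s+[-\gamma,\gamma]^k$ and has volume at least $(2\gamma)^k$.

This volume is convex in each lottery separately, an observation that goes back to Rogers and Shephard (1958). To see it, fix the values of the first $k-1$ coordinates. The corresponding fiber of $A$ has length $\max\{w(p_k)-w'(p_k)\}$, where $w$ and $w'$ range over the members of $\mathcal W$ with those values. The length is convex in $p_k$, and so is its integral. We may therefore replace each $p_i$ in turn by an outcome $o_i$ in its support without decreasing the volume.

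Let $A$ now denote the resulting symmetric convex body. Its polar $A^\circ$ is the unit ball of the norm

$$
\|a\|=\sup_{u\in\mathcal U}\Big|\sum_ia_iu(o_i)\Big|. \tag{8}
$$

We next use the rounding argument of Lovász et al. (1986). Start from a dyadic point of $[0,1]^k$. For $l$ decreasing to 1, move each coordinate that is an odd multiple of $2^{-l}$ by $\pm2^{-l}$, using signs of norm at most $D$. The process ends in $\{0,1\}^k$ after a total displacement of norm at most $D$. By continuity, the integer translates of $DA^\circ$ cover $\mathbb R^k$, so $\operatorname{vol}(A^\circ)\ge D^{-k}$.

The Blaschke–Santaló inequality (Santaló, 1949) states that $\operatorname{vol}(A)\operatorname{vol}(A^\circ)$ is at most the squared volume of the Euclidean unit ball. That square is at most $(2\pi e/k)^k$. Hence $2\gamma/D\le2\pi e/k$, which proves (7).

*Lower bound.* Fix a learner with bias at most $b$, and fix outcomes $o_1,\ldots,o_k$ with $k\le N$. Define the seminorm $\|\cdot\|$ by (8).

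For $\rho\in[0,1]^k$, let task $i$ offer a choice between $\rho_i\delta_{o_i}+(1-\rho_i)\delta_\bot$ and $\delta_\bot$. Use the same task probabilities as in the proof of Theorem 5. For $\eta\in\{0,1\}^k$, let the demonstrator take the first option in task $i$ exactly when $\eta_i=1$. Let $y_i(\eta)$ be the probability that the learner takes the first option in task $i$, averaged over the training sample. Put $a_i=\eta_i-y_i(\eta)\in[-1,1]$. The bound on the bias says that, for every $\eta$,

$$
\|(\rho_1a_1,\ldots,\rho_ka_k)\|\le(N+1)b. \tag{9}
$$

For uniform $\eta$, the earlier argument about absent tasks gives $\mathbb E|a_i|\ge1/(2e)$. Thus $\mathbb Ea_i^2\ge1/30$.

We use these vectors as fractional partial colorings. Start a random walk at $x=0$. At each step, put $\rho_i=1-|x_i|$, draw a fresh uniform $\eta$ and an independent fair sign $\zeta$, and set

$$
x_i'=x_i+\zeta\rho_ia_i,
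$$

where $a$ is the vector associated with $(\rho,\eta)$. The walk stays in $[-1,1]^k$. With $\operatorname{sign}(0)=1$, the next distances satisfy $\rho_i'\le\rho_i\{1-\zeta\operatorname{sign}(x_i)a_i\}$. Since $(\sqrt{1+a}+\sqrt{1-a})/2\le1-a^2/8$ on $[-1,1]$,

$$
\mathbb E\big(\sqrt{\rho_i'}\,\big|\,x\big)\le(1-1/240)\sqrt{\rho_i}.
$$

After $m=\lceil240\log(2N)\rceil$ steps, $\mathbb E\sum_i\rho_i\le\mathbb E\sum_i\sqrt{\rho_i}\le1/2$. Take a realization with $\sum_i\rho_i\le1/2$. By (9),

$$
\|\operatorname{sign}(x)\|\le\|x\|+\sum_i\rho_i\le m(N+1)b+1/2.
$$

The outcomes were arbitrary, so $D\le m(N+1)b+1/2$. Since $D\ge1$, we conclude that $b\ge D/\{2m(N+1)\}$. ∎

**Proof of Corollary 8.** Repeated outcomes can be cancelled in pairs, and adjoining the reference outcomes changes $D_N$ by at most one. Each class used for a lower bound contains two utilities that differ by a constant amount at some outcome. By Remark 7, it suffices to evaluate either $D_N$ or $\Phi_N(\operatorname{conv}\mathcal U)$.

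For the first row, taking mixtures does not change $D_N$. Given $m\le N$ outcomes, consider the polytope of $x\in[-1,1]^m$ satisfying $\sum_ix_iu_j(o_i)=0$ for $j=1,\ldots,k$. A vertex has at most $\min(k,N)$ fractional coordinates. Rounding these independently and without bias gives $D_N\le C\sqrt{\min(k,N)\log(2k)}$ by Hoeffding's inequality.

Conversely, let $m$ be the largest power of two not exceeding $\min(k,N)$. Let $W$ be a Hadamard matrix of order $m$ whose first row is all ones, and put $u_j(o_i)=(1+W_{ji})/2$. For any signs, some entry of $W\sigma$ has magnitude at least $\sqrt m$. Since $W_{ji}=2u_j(o_i)-u_1(o_i)$, we obtain $D_N\ge\sqrt m/3$.

For the second row, a distribution function restricted to a finite set is a mixture of indicators of orthants. The discrepancy of $N$ points with respect to axis-parallel boxes is $O_d(\log^{d-1/2}N)$ (Nikolov, 2017).

For the last two rows, take $\alpha=2$ in the concave case. Both classes are convex and have sup-norm metric entropy $O(\gamma^{-d/\alpha})$ (Kolmogorov and Tikhomirov, 1959; Bronshtein, 1976). Shattering $m$ lotteries at scale $\gamma$ produces $2^m$ functions at mutual distance at least $2\gamma$. Hence $\gamma=O(m^{-\alpha/d})$.

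Conversely, add $m$ disjoint smooth bumps, with arbitrary signs and width of order $m^{-1/d}$, to a base function. Use $1/2$ as the base in the Hölder case and $3/4-\|o\|_2^2/(4d)$ in the concave case. If the heights are a sufficiently small multiple of $m^{-\alpha/d}$, the resulting functions belong to the class and shatter the centers of the bumps. Thus $\Phi_N$ has order $\max_{m\le N}m^{1-\alpha/d}$, as required. ∎

**Proof of Corollary 9.** For $d\ge2$, the largest discrepancy of $N$ points in $\mathbb R^d$ with respect to halfspaces is $\Theta_d(N^{1/2-1/(2d)})$. The lower bound is due to Alexander (1990) and the upper bound to Matoušek (1995). On a finite set, each member of $\mathcal U_d$ is a mixture of indicators of halfspaces. This gives the upper bound on $D_N(\mathcal U_d)$.

For the lower bound, take a point set of largest discrepancy, and take finitely many halfspaces that induce all of its halfspace subsets. Choose a vector that is orthogonal to none of their normals, and express the points in a basis whose members are all sufficiently close to this vector. In these coordinates, each normal has entries of a single sign. Thus the indicator of each halfspace, or of its complement, belongs to $\mathcal U_d$. The constant function 1 also belongs to $\mathcal U_d$, so $D_N(\mathcal U_d)$ is at least half the halfspace discrepancy. Theorem 6 and Remark 7 give the result. ∎

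**Lemma 10** *Let $X_1,\ldots,X_T$ be adapted to a filtration $(\mathcal F_t)_{t=0}^T$, and let $Y_t=\mathbb E(\sum_{s>t}X_s\mid\mathcal F_t)$. Suppose that $|X_t|\le\gamma$ and $|Y_t|\le\gamma$ for all $t$. Let $\Delta_t=X_t+Y_t-Y_{t-1}$ be the increments of the martingale $\mathbb E(\sum_sX_s\mid\mathcal F_t)$. If $a_t$ is predictable, $|a_t|\le3/2$, and $0<\kappa\le1/4$, then*

$$
\mathbb E\exp\Big[\frac{\kappa}{12\gamma}\Big\{\sum_ta_t\Delta_t-\kappa\sum_t|X_t|\Big\}\Big]\le1.
$$

**Proof of Lemma 10.** We have

$$
(Y_{t-1}+\Delta_t)^2=(X_t+Y_t)^2\le Y_t^2+3\gamma|X_t|.
$$

Summing over $t$ and using $Y_T=0$ gives

$$
\sum_t(2Y_{t-1}\Delta_t+\Delta_t^2)\le3\gamma\sum_t|X_t|.
$$

Put $\lambda=\kappa/(12\gamma)$ and $b_t=a_t-2\kappa Y_{t-1}/(3\gamma)$. Then $b_t$ is predictable and $|b_t|\le2$. The exponent in the lemma is at most

$$
\sum_t(\lambda b_t\Delta_t-4\lambda^2\Delta_t^2)\le\sum_t\{\lambda b_t\Delta_t-(\lambda b_t\Delta_t)^2\}.
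$$

Since $|\Delta_t|\le3\gamma$, we have $|\lambda b_t\Delta_t|\le1/8$. The inequality $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, bounds the exponential by $\prod_t(1+\lambda b_t\Delta_t)$. This product has mean one. ∎
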